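# Randomized Polynomial-Time Approximation of the Max- and Layer-Oriented Converse Bounds for Deletion and Insertion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morozov and Duman bound the size of a code for a deletion or insertion channel by sums, over all outputs of a given length, of the largest likelihood of any input. They evaluate these sums by exhaustive search and leave long inputs as an open problem. We give a randomized algorithm that approximates each sum with relative error $\eta$ in time polynomial in $1/\eta$ and the input length $m$, provided that the ratio of the two lengths stays away from its extreme values. Consequently, their max-oriented and layer-oriented bounds can be approximated in randomized polynomial time, with no side information, for all fixed rational channel parameters and target error probabilities in $(0,1)$. The result holds for a class of memoryless synchronization channels containing all three of their models. The degree of the polynomial depends on the channel and is large. The main step shows that the alignment transfer matrices have bounded approximate rank on the outputs that carry the sum.

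## I. Introduction

DNA storage systems write strands of moderate length and read them with insertions and deletions. To judge a code for such a system, one needs a converse bound (CVB) at the actual strand length. General finite-length CVBs are known [1], but their definitions involve all inputs and outputs of the channel. For discrete memoryless channels, the product structure makes the evaluation manageable. Synchronization errors destroy this structure.

Morozov and Duman [2] derived two CVBs that depend on the channel only through the law of the output length and the sums
$$\tau(m,w)=\sum_{|y|=w}\ \max_{|x|=m}W(y|x).$$
They tabulated the complete sets for $m$ up to $24$, $16$ and $13$ for the deletion, insertion and Gallager insertion channels, respectively. They posed the problem of finding tight, easily computable upper bounds for larger $m$. The total $\sum_w\tau(m,w)$ is also Shtarkov's sum [3], and its logarithm is the maximal leakage of the channel [4].

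The usual way to reach long inputs is to reveal block boundaries to the receiver [5], [2]. Its cost is exponential in the block length, and much recent work on capacity bounds goes into enlarging such computations [6], [7]. Other finite certificates for the deletion capacity appear in [8], [9]. These works concern the Shannon capacity and do not evaluate $\tau(m,w)$.

A single term of $\tau(m,w)$ is the maximum-likelihood estimation problem for one trace. The existence of an efficient algorithm for it is left open in [10], [11], the latter giving an equivalent continuous optimization problem. Moreover, the sum has exponentially many terms, and the important ones are determined by these unknown maxima.

In this paper, we approximate the sum in randomized polynomial time for a fixed channel, when $w/m$ is bounded away from its extreme values. These lengths suffice for the layer-oriented bound, and we treat the total separately. The idea is that one input word cannot be a nearly optimal explanation of many disjoint parts of the output, except on outputs of negligible total weight. This limits the number of alignments that can avoid one another, and hence the approximate rank of the transfer matrices.

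We use several classical devices. The link between minors and non-meeting paths is due to Karlin and McGregor [12], and the trimming of a dynamic program goes back to Ibarra and Kim [13]. Sinclair and Jerrum [14] showed how to turn polynomial-factor estimates into accurate ones. We do this with a particle system, whose variance analysis is a version of that in [15]. The forms we need are proved below.

Section II gives the background and the main theorem. Section III introduces a weighted likelihood, and Section IV proves the rank bound. Section V presents the algorithms. Section VI completes the proof and discusses its scope.

## II. Background

### A. Notation and Channel Models

We write $|u|$ for the length of a word, $u_s^t$ for its letters $s,\dots,t$, and $\varnothing$ for the empty word. The alphabets $\mathcal X$ and $\mathcal Y$ are finite.

The channel replaces each input symbol $a\in\mathcal X$ independently by a word $u$ over $\mathcal Y$, with probability $W(u|a)$, and concatenates the results. An *alignment* is the list of words produced by the individual symbols. Thus
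$$W(y|xx')=\sum_{y=uu'}W(u|x)\,W(u'|x').\tag{1}$$

We call the channel *admissible* if its probabilities are rational and the following conditions hold.

- **(A1)** The length of the produced word has a law $\pi$ that does not depend on $a$. Its support is $\{d_0,\dots,d\}$, where $d_0\in\{0,1\}$ and $d>d_0$.
- **(A2)** Every one-letter word is produced by some input symbol with positive probability.
- **(A3)** There are $a,a'\in\mathcal X$ and $o\in\mathcal Y$ such that, conditioned on any possible length, $a$ produces at least as many letters $o$ on average as $a'$ does, and strictly more for some length.

The three binary channels of [2] are admissible for all rational parameters in $(0,1)$, with $a=o=1$ and $a'=0$. For them, $\tau(m,w)$ is an explicit multiple of the sum of maximal embedding numbers defined there:

| Channel | Error event for each bit | $\tau(m,w)$ |
|---|---|---|
| Deletion | deleted with probability $\delta$ | $E_{\rm d}(m,w)\,\delta^{m-w}(1-\delta)^w$ |
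| Insertion | followed by a uniform bit with probability $\iota$ | $E_{\rm i}(m,w)\,(\iota/2)^{w-m}(1-\iota)^{2m-w}$ |
| Gallager | replaced by two uniform bits with probability $\gamma$ | $E_{\rm g}(m,w)\,(\gamma/4)^{w-m}(1-\gamma)^{2m-w}$ |

### B. The Max-Oriented and Layer-Oriented Bounds

Let $p(m,w)$ be the probability that $m$ symbols produce $w$ letters, and let $\tau_m=\sum_w\tau(m,w)$. By [2], a code of length $m$ with average error probability at most $\varepsilon$ has size at most
$$\overline M_{\rm LO}(m,\varepsilon)=\min_{\Lambda}\frac{\sum_{w\in\Lambda}\tau(m,w)}{\sum_{w\in\Lambda}p(m,w)-\varepsilon},\tag{2}$$
where $\Lambda$ ranges over the sets of lengths that give a positive denominator. This is the layer-oriented bound. Taking all lengths gives the max-oriented bound $\tau_m/(1-\varepsilon)$.

Equation (1) implies
$$\tau(n,l)\,\tau(n',l')\le\tau(n+n',l+l'),\qquad \tau_{n+n'}\le\tau_n\tau_{n'}.\tag{3}$$
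Hence $\kappa=\lim n^{-1}\ln\tau_n$ exists and lies in $[0,\ln|\mathcal X|]$. Applying (3) to repeated blocks gives
$$\tau(n,l)\le e^{\kappa n}\le\tau_n\le(dn+1)e^{\kappa n}.\tag{4}$$

### C. The Main Result

A *fully polynomial randomized approximation scheme* (FPRAS) returns a value within a factor $1\pm\eta$ of its target, with probability at least $3/4$, in time polynomial in $m$ and $1/\eta$. The median of $O(k)$ runs, divided by $1-\eta$, is then an upper bound except with probability $2^{-k}$.

**Theorem 1.** *Fix an admissible channel, a number $\alpha>0$, and a rational $\varepsilon\in(0,1)$. Each of the following has an FPRAS:*

*(a) $\tau(m,w)$, for $(d_0+\alpha)m\le w\le(d-\alpha)m$;*

*(b) $\tau_m$;*

*(c) $\overline M_{\rm LO}(m,\varepsilon)$.*

*The polynomial may depend on the fixed data.*

## III. The Weighted Likelihood

We first replace the constraint on the input length by a weight. Fix a compact interval $\mathcal I\subset(0,1/\pi_0)$, where $1/0=\infty$. For $\lambda\in\mathcal I$, define
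$$F(x,u)=\lambda^{|x|}W(u|x),\qquad F_n(u)=\max_{|x|=n}F(x,u),$$
$$V(u)=\max_{n\ge0}F_n(u),\qquad Z_w=\sum_{|u|=w}V(u).$$
Let $\phi(\rho)=\sum_l\pi_l\rho^l$. The letters $c$ and $C$ denote positive constants that depend only on the channel and on $\mathcal I$. They may change from line to line.

**Proposition 1.** *The following hold.*

*(i) The maximum defining $V(u)$ is attained, and only at lengths $n\le C|u|$. Also, $C^{-|u|}\le V(u)\le C^{|u|}$.*

*(ii) For all words $u_1,\dots,u_k$,*
$$\prod_iV(u_i)\le V(u_1\cdots u_k)\le\prod_i\big[C(|u_i|+1)V(u_i)\big].\tag{5}$$

*(iii) There is $K=K(\lambda)\in[c,C]$ such that*
$$\frac{K^w}{C(w+1)}\le Z_w\le K^w.\tag{6}$$

*Proof.* (i) Condition (A2) gives $V(u)\ge C^{-|u|}$. Choose $\rho\in(0,1)$ such that $\lambda\phi(\rho)\le e^{-c}$ on $\mathcal I$. Since $W(u|x)\le p(|x|,|u|)\le\phi(\rho)^{|x|}\rho^{-|u|}$, we have
$$F_n(u)\le \rho^{-|u|}e^{-cn}\le C^{|u|}e^{-cn}V(u).\tag{7}$$
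This proves (i). Together with $F_n\le V$, it also gives $\sum_nF_n(u)\le C(|u|+1)V(u)$.

(ii) Concatenating optimal inputs proves the first inequality.

For the second, fix an input $x$. Every alignment splits it as $x_1a_1x_2\cdots a_{k-1}x_k$. Here each $a_i$ is either empty or one symbol whose output crosses a boundary between the given words. The factor $x_i$ produces a word $u_i'$, obtained from $u_i$ by removing fewer than $d$ letters at each end.

There are at most $(2d^2)^k$ choices of the removed lengths and the lengths $|a_i|$. For each choice and each list of lengths $|x_i|$, the contribution to $F(x,u_1\cdots u_k)$ is at most $C^k\prod_iF_{|x_i|}(u_i')$. Sum over the lengths $|x_i|$, and use $V(u_i')\le CV(u_i)$, which follows from (i) and the first inequality.

(iii) By (5), the sequence $Z_w$ is supermultiplicative, and
$$Z_w^k\le Z_{kw}\le[C(w+1)Z_w]^k.$$
Therefore $K=\lim Z_w^{1/w}$ satisfies (6). The case $w=1$ shows that $c\le K\le C$. ∎

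The next proposition says that a single input accounts for an exponentially small part of the normalized weight.

**Proposition 2.** *With $\theta=\lambda\phi(1/K)$, we have*
$$\sum_uF(x,u)K^{-|u|}=\theta^{|x|}\quad\text{for every }x,\qquad \theta\le e^{-c}.\tag{8}$$

*Proof.* Define the channel $W'(u|a)=W(u|a)K^{-|u|}/\phi(1/K)$. Then
$$F(x,u)K^{-|u|}=\theta^{|x|}W'(u|x),$$
which gives the identity. Let $\tau_n'$ be the analogue of $\tau_n$ for $W'$. By (6),
$$\theta^n\tau_n'\le\sum_{l\le dn}Z_lK^{-l}\le dn+1.\tag{9}$$

By (A3) and $c\le K\le C$, the mean numbers of letters $o$ produced under $W'$ by $a$ and by $a'$ differ by at least $c$. Consider the $2^k$ inputs made of $k$ segments, each equal to $a^h$ or $(a')^h$.

By Kolmogorov's inequality, with probability at least $1/2$, both the output length and the number of letters $o$ are within $2d\sqrt{kh}$ of their means for every input prefix. If $h=\lceil Ck\rceil$, counting the letters $o$ between the expected segment boundaries then recovers all the segments.

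The size of any code times its success probability is at most $\tau'_{kh}$, so $\tau'_{kh}\ge2^{k-1}$. For a large constant $k$, this exceeds $2(dkh+1)$. Now (9) gives $\theta^{kh}\le1/2$. ∎

## IV. The Approximate Rank of the Transfer Matrices

### A. A Bound on the Minors

Let $\nu_w(y)=V(y)/Z_w$, a probability distribution on $\mathcal Y^w$. For $y\in\mathcal Y^w$ and an input word $z$, define a matrix indexed by $\{0,\dots,w\}$:
$$A_z(s,t)=\frac{V(y_1^s)\,F(z,y_{s+1}^t)}{V(y_1^t)}\quad\text{for }s\le t,$$
and $A_z(s,t)=0$ for $s>t$. By (1) and (5),
$$A_{zz'}=A_zA_{z'},\qquad 0\le A_z(s,t)\le\frac{F(z,y_{s+1}^t)}{V(y_{s+1}^t)}\le1\quad(s\le t).\tag{10}$$

**Proposition 3.** *There are integers $b$ and $r$, depending only on the channel and $\mathcal I$, with the following property. Let $\Delta_k(y)$ be the largest absolute value of an $r\times r$ minor of $A_z$, over all $z\in\mathcal X^{bk}$, and let it be zero if $r>w+1$. Then, for all $w$ and all $k\ge1$,*
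$$\mathbb E_{y\sim\nu_w}\,\Delta_k(y)\le(w+2)^Ce^{-k}.$$

*Proof.* By (8), there is a constant $j\ge2$ with $|\mathcal X|\theta^j\le e^{-1}$. We choose $b$ at the end of the proof, and put $r=2j^2db+1$.

Write $z=z_1\cdots z_k$ with $|z_i|=b$. A *path* is a sequence $s_0,\dots,s_k$ in $\{0,\dots,w\}$ with $0\le s_i-s_{i-1}\le db$. Its weight is $\prod_iA_{z_i}(s_{i-1},s_i)$. Its *window* at step $i$ is the possibly empty set $\{s_{i-1}+1,\dots,s_i\}$. The total weight of all paths is the sum of the entries of $A_z$, which is at most $(w+1)^2$.

*Step 1: from $r$ paths to $j$ separated paths.* Expand a minor by the Cauchy–Binet formula, and bound each determinant by its permanent. The minor is then bounded by the total weight of the $r$-tuples of paths that occupy distinct positions at each time $0,\dots,k$.

Call $j$ paths *separated at step $i$* if their positions at time $i-1$ differ pairwise by more than $db$. Their windows at that step are then disjoint. Call them *spread* if they are separated at $k/2$ or more steps.

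Among $r$ distinct integers, each is within $db$ of at most $2db$ others. So a random choice of $j$ out of the $r$ paths fails to be separated at a given step with probability at most
$$\binom j2\frac{2db}{r-1}\le\frac12.$$
Hence some $j$ of them are spread. Summing freely over the remaining paths gives
$$\Delta_k(y)\le r^j(w+1)^{2r}\sum_{\Gamma}\max_z\operatorname{wt}_z(\Gamma).\tag{11}$$
Here $\Gamma$ ranges over the spread $j$-tuples, and $\operatorname{wt}_z(\Gamma)$ is the product of their weights. The set of these tuples does not depend on $y$ or $z$. Its size is at most $(w+1)^j(db+1)^{jk}$.

*Step 2: choosing disjoint windows.* Fix $\Gamma$. Join two separated steps if a window at one of them meets a window at the other. The windows of one path are consecutive disjoint intervals, so two paths have at most $2k$ intersecting pairs of windows.

This graph therefore has at least $k/2$ vertices and at most $j^2k$ edges. By Turán's theorem, it has an independent set $S$ with
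$$|S|\ge\frac{(k/2)^2}{k/2+2j^2k}\ge\frac{k}{10j^2}.$$
Call the windows at the steps in $S$ *chosen*. They are pairwise disjoint. Let $u_{i,q}$ be the part of $y$ in the window of path $q$ at step $i$. Bounding all other factors by $1$, we obtain from (10)
$$\max_z\operatorname{wt}_z(\Gamma)\le\prod_{i\in S}\ \sum_{z_i\in\mathcal X^b}\ \prod_{q=1}^j\frac{F(z_i,u_{i,q})}{V(u_{i,q})}.\tag{12}$$

*Step 3: averaging over $y$.* Cut $y$ at every position visited by $\Gamma$, except those strictly inside a chosen window. There are at most $3jk$ pieces, and each nonempty chosen window is one of them. At most $j+1$ pieces lie outside the ranges of all the paths. Every other piece has length at most $db$. By (5) and (6),
$$\nu_w(y)\le[C(w+1)]^{j+2}\,[C(db+1)]^{3jk}\prod_{\text{pieces }u}V(u)K^{-|u|}.$$

Multiply this by (12). For fixed words $z_i$, sum over the contents of each piece separately.

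- An unchosen piece contributes at most $1$, by (6).
- In a chosen window, the factor $V$ cancels. The contribution is at most $\theta^b$ by (8), also when the window is empty.

Summing over the $z_i$ now gives
$$(|\mathcal X|\theta^j)^{b|S|}\le e^{-bk/(10j^2)}.$$
Substituting in (11), we find
$$\mathbb E\,\Delta_k\le r^j[C(w+1)]^{2r+2j+2}\Big([C(db+1)]^{4j}e^{-b/(10j^2)}\Big)^k.$$
Here $C$ and $j$ do not depend on $b$. Choose $b$ so large that the last parenthesis is at most $e^{-1}$. ∎

### B. The Number of Distinguishable Prefixes

Let $f_x=A_x(0,\cdot)\in[0,1]^{w+1}$. Its entry $t$ is $F(x,y_1^t)/V(y_1^t)$, and $f_{xz}=f_xA_z$.

**Proposition 4.** *Let $\xi,\beta\in(0,1/2)$. All $y$ outside a set of $\nu_w$-probability at most $\beta$ have the following property. For every $n$, a set of words $x\in\mathcal X^n$ whose vectors $f_x$ are pairwise more than $\xi$ apart in the maximum norm has size at most*
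$$\left(\frac{w+2}{\xi\beta}\right)^C.$$

*Proof.* Put $\zeta=(\xi/(4(w+1)^2))^r$. By Proposition 3 and Markov's inequality, there is $k=O(\log((w+2)/(\xi\beta)))$ such that $\Delta_k(y)\le\zeta$ with probability at least $1-\beta$. Fix such a $y$.

If $n<bk$, the bound $|\mathcal X|^{bk}$ suffices. Otherwise, group the words by their last $bk$ symbols $z$.

Suppose first that $r\le w+1$. The product of the $r$ largest singular values of $A_z$ equals the operator norm of its matrix of $r\times r$ minors. This is at most $(w+1)^r\zeta$. Hence the $r$-th singular value is at most $\xi/(4(w+1))$.

Since $\|f_{x'}\|_2\le\sqrt{w+1}$, every vector $f_{x'z}$ lies within Euclidean distance $\xi/4$ of a subspace of dimension less than $r$ that does not depend on $x'$. If $r>w+1$, this is trivially true.

The projections of the vectors in one group are $\xi/2$-separated and lie in a ball of radius $\sqrt{w+1}$. Comparing volumes shows that there are at most $(1+4\sqrt{w+1}/\xi)^r$ of them. There are at most $|\mathcal X|^{bk}$ groups. ∎

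## V. Computing the Sum

In this section, $m\ge2$ and $\eta\in(0,1/2)$, all output words have length at most $dm$, and $\lambda\in\mathcal I$ is a rational number with $O(\log m)$ bits.

By Proposition 1, we can choose an integer $n_0=O(m)$, with $n_0\ge m$, that bounds the lengths of all optimal inputs. We can also choose $B=O(m^2)$, with $B\ge2$, such that for all words $u,v$ and letters $o$ under consideration,
$$V(uv)\le B\,V(u)V(v),\qquad \frac2B\le\frac{V(uo)}{V(u)}\le\frac B2.\tag{13}$$

### A. The Maximum over the Inputs

Put $\xi=\eta/(n_0(dm+1)B)$ and $\widehat V(\varnothing)=1$.

**Algorithm 1.** The input is a word $u$ of length $t\ge1$, with the values $\widehat V$ of its proper prefixes.

1. Set $v_s=\widehat V(u_1^s)$ for $s<t$, and $v_t=v_{t-1}$. The *profile* of $x$ is the vector $(F(x,u_1^s)/v_s)_{s=0}^t$.
2. Set $\mathcal P_0=\{\varnothing\}$. For $n=1,\dots,n_0$, scan the one-symbol extensions of $\mathcal P_{n-1}$ in lexicographic order. Put an extension in $\mathcal P_n$ unless its profile is within $\xi$, in the maximum norm, of the profile of a word already there.
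3. Return $\widehat F(u)=\max_{x\in\mathcal P_m}F(x,u)$ and $\widehat V(u)=\max_n\max_{x\in\mathcal P_n}F(x,u)$.

The profiles are computed from (1). Both outputs are deterministic functions of $u$, and $\widehat F\le\widehat V$.

**Proposition 5.** *For every $u$,*
$$F_m(u)-\eta V(u)\le\widehat F(u)\le F_m(u),\qquad V(u)/2\le\widehat V(u)\le V(u).$$
*For each $t$ and each $\beta\in(0,1/2)$, all lists have size at most $(m/(\eta\beta))^C$, except on a set of words of $\nu_t$-probability at most $\beta$.*

*Proof.* We use induction on $t$. By the induction hypothesis and (13), every ratio $v_s/V(u_1^s)$ lies in $[1/B,B]$.

Form the matrices of Section IV with $y=u$. If $x$ is discarded in favor of $x'$, then $\|f_x-f_{x'}\|_\infty\le B\xi$. The entries of $A_z$ lie in $[0,1]$, so for every continuation $z$,
$$|F(xz,u)-F(x'z,u)|\le(t+1)B\xi\,V(u)\le\frac{\eta}{n_0}V(u).$$
Start with an optimal input of any length $n\le n_0$, and successively replace its prefixes by retained ones. The total loss is at most $\eta V(u)$. This proves the inequalities.

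The vectors $f_x$ of the words in one list are more than $\xi/B$ apart. Proposition 4 therefore bounds the list sizes. ∎

We call the exceptional words *slow*.

### B. The Sum over the Outputs

**Algorithm 2.** The inputs are $w$ and a population size $N$.

1. Start with $N$ copies of $\varnothing$, and set $\widehat Z_0=1$.
2. For $t=1,\dots,w$, do the following.
   - For every current word $u$, counted with multiplicity, and every letter $o$, give $uo$ the weight $\widehat V(uo)/\widehat V(u)$.
   - Set $\widehat Z_t=\widehat Z_{t-1}\cdot(\text{total weight})/N$.
   - Draw the next $N$ words independently, with probabilities proportional to the weights.
3. Return $\widehat Z_w$ and $T=\widehat Z_wN^{-1}\sum_u\widehat F(u)/\widehat V(u)$, where the sum is over the final population.

**Proposition 6.** *For $1\le w\le dm$, Algorithm 2 can be run in time polynomial in $m$ and $1/\eta$ so that, with probability at least $3/4$,*
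$$Z_w/4\le\widehat Z_w\le2Z_w,\qquad |T-\lambda^m\tau(m,w)|\le2\eta Z_w.$$

*Proof.* We first ignore the running time. For a function $\Phi$ on $\mathcal Y^w$ with $0\le\Phi\le\widehat V$, define
$$h_t^\Phi(u)=\frac{\sum_{|v|=w-t}\Phi(uv)}{\widehat V(u)},\qquad M_t^\Phi=\frac{\widehat Z_t}{N}\sum_{u\text{ in generation }t}h_t^\Phi(u).$$
The history up to generation $t-1$ determines $\widehat Z_t$, and
$$\sum_o\frac{\widehat V(uo)}{\widehat V(u)}\,h_t^\Phi(uo)=h_{t-1}^\Phi(u).$$
Hence $M_t^\Phi$ is a martingale, and its initial value is $\sum_y\Phi(y)$.

By (5), (13) and Proposition 5, we have $h_t^\Phi\le2BZ_{w-t}$ and $h_t^{\widehat V}\ge Z_{w-t}/2$. The second inequality implies $M_{t-1}^{\widehat V}\ge\widehat Z_tZ_{w-t}/2$. Since the $N$ draws are conditionally independent,
$$\operatorname{Var}(M_t^\Phi\mid\text{history})\le\frac{(2B\widehat Z_tZ_{w-t})^2}{N}\le\frac{16B^2}{N}\big(M_{t-1}^{\widehat V}\big)^2.$$

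Suppose that $N\ge16B^2w$. Taking $\Phi=\widehat V$ gives $\mathbb E(M_t^{\widehat V})^2\le eZ_w^2$ for all $t$. Therefore, for every $\Phi$ as above,
$$\operatorname{Var}M_w^\Phi\le48B^2wZ_w^2/N.\tag{14}$$

Choose $N=\lceil CB^2m^2/\eta^2\rceil$. Apply (14) to $\widehat F$, and also to $\widehat V$ with each $t\le w$ in place of $w$. By Chebyshev's inequality, with probability at least $9/10$,
$$\Big|T-\sum_y\widehat F(y)\Big|\le\eta Z_w,\qquad Z_t/4\le\widehat Z_t\le2Z_t\quad\text{for all }t\le w.$$
Since $\sum_yF_m(y)=\lambda^m\tau(m,w)$, Proposition 5 gives the required accuracy.

It remains to show that slow words are rarely examined. Let $\mathcal B_t$ consist of the words of length $t$ that have a slow one-letter extension. By (13),
$$\sum_{u\in\mathcal B_t}V(u)\le B\beta Z_{t+1}\le CB^2\beta Z_t.$$

Apply the martingale identity with final time $t$ and $\Phi=\widehat V\mathbf 1_{\mathcal B_t}$. If generation $t$ meets $\mathcal B_t$ and $\widehat Z_t\ge Z_t/4$, the final value of this martingale is at least $Z_t/(4N)$. This event therefore has probability at most $CNB^2\beta$.

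With $\beta=c/(NB^2m)$, these probabilities sum to at most $1/10$. We may thus abort as soon as a list exceeds the bound of Proposition 5, and the success probability remains at least $4/5$.

All numbers are rational and have polynomially many bits. The draws can be simulated with polynomially many fair bits, with total error probability below $1/20$. ∎

## VI. The Converse Bounds

### A. Choosing the Weight

Proposition 6 has an additive error. To obtain a relative error, we need a weight $\lambda$ at which inputs of length $m$ are competitive. We always have $\lambda^m\tau(m,w)\le Z_w$. The next proposition gives a reverse inequality.

**Proposition 7.** *For each $\alpha>0$ there is a compact interval $\mathcal I\subset(0,1/\pi_0)$ with the following property. For all large $m$ and all $w$ with $(d_0+\alpha)m\le w\le(d-\alpha)m$, some $\lambda\in\mathcal I$ satisfies*
$$Z_w\le m^C\lambda^m\tau(m,w).$$

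*Proof.* *Step 1: adjacent layers are comparable.* If $l,l'\in[d_0m,dm]$ and $|l-l'|=1$, then
$$\tau(m,l)\le Cm^2\,\tau(m,l').\tag{15}$$
Indeed, let $l'=l+1$. Every alignment with output length $l$ contains a symbol that produces $q<d$ letters. Hence
$$\tau(m,l)\le\sum_{n,s}\ \sum_{q=d_0}^{d-1}\tau(n,s)\,\tau(1,q)\,\tau(m-n-1,l-s-q).$$
There are $O(m^2)$ terms. Each is at most $C\tau(m,l+1)$, by (3) and $\tau(1,q)\le C\tau(1,q+1)$. The case $l'=l-1$ is symmetric.

*Step 2: two optimal lengths that enclose $m$.* Consider the maximizers of $n\mapsto\lambda^n\tau(n,w)$. We have $p(n,w)\le\tau(n,w)\le|\mathcal Y|^w$. Also, $p(n,w)\ge\pi_*^n$ whenever $d_0n\le w\le dn$, where $\pi_*$ is the least positive value of $\pi$.

For large $m$, the length $n=\lceil w/d\rceil$ is at most $(1-\alpha/(2d))m$. For a sufficiently small constant $\lambda_-<1$, it therefore beats every $n\ge m$.

If $d_0=1$, the length $n=w\ge(1+\alpha)m$ similarly beats every $n\le m$ for a sufficiently large constant $\lambda_+>1$.

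If $d_0=0$, take $\lambda_+=2^{-1/H}/\pi_0>1$, with $H$ a large constant integer. Since $w\ge\alpha m$,
$$\lambda_+^{Hw}\tau(Hw,w)\ge\lambda_+^{Hw}\binom{Hw}{w}\pi_1^w\pi_0^{Hw-w}\ge\left(\frac{H\pi_1}{2}\right)^w>\pi_0^{-m}|\mathcal Y|^w.$$
So $n=Hw$ beats every $n\le m$.

Let $\mathcal I=[\lambda_-,\lambda_+]$. Proposition 1(i) gives $Z_w\le Cm\max_n\lambda^n\tau(n,w)$. By (7), all maximizers are then $O(m)$, uniformly on $\mathcal I$.

The set of $\lambda$ having a maximizer at most $m$ is closed and nonempty. The same holds for the set having a maximizer at least $m$. These sets cover $\mathcal I$, so they intersect. Fix $\lambda$ with maximizers $n'\le m\le n''$.

Put $g(n,l)=\lambda^n\tau(n,l)K^{-l}$. This function is supermultiplicative by (3). By (6),
$$g\le1,\qquad g(n',w)=g(n'',w)\ge c/m^2.$$

*Step 3: two good alignments.* Fix a most likely input of length $n'$ for each $y\in\mathcal Y^w$. Choose $y$ together with an alignment of its input, with probability equal to the probability of the alignment divided by $\tau(n',w)$.

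Say that the alignment *visits* $(n,l)$ if its first $n$ symbols produce $l$ letters. The probability of this event is at most
$$\frac{g(n,l)\,g(n'-n,w-l)}{g(n',w)}\le Cm^2g(n,l).$$
There are $O(m^2)$ possible points. Hence, for large $m$, some alignment visits only points with $g\ge m^{-5}$. The same holds with $n''$ in place of $n'$.

*Step 4: interpolation.* Place a point $(n_1,l_1)$ at the end of the first alignment, and a point $(n_2,l_2)$ at the start of the second. If $l_1+l_2\ge w$ and $n_1>0$, move the first point back by one input symbol. Otherwise, move the second point forward by one. Stop when $n_1=0$ and $n_2=n''$.

Throughout this process, $|l_1+l_2-w|\le d$. The sum $n_1+n_2$ goes from $n'$ to $n''$ in unit steps, so it equals $m$ at some time. At that time, $g(m,l_1+l_2)\ge m^{-10}$.

At most $d$ applications of (15) give $g(m,w)\ge m^{-C}$. The claim follows from $Z_w\le K^w$. ∎

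### B. Proof of Theorem 1

Bounded values of $m$ are handled by exhaustive search. Whenever Proposition 6 is called polynomially many times, we take medians of repeated runs, so that all the calls succeed together with probability at least $3/4$.

Changing $\lambda\in\mathcal I$ by at most $1/m$ changes $\lambda^m$ and each $Z_w$, $w\le dm$, by a bounded factor. This is because optimal inputs have length $O(m)$. We may therefore restrict $\lambda$ to a rational grid with $O(m)$ points.

(a) Use the interval of Proposition 7. Estimate $\lambda^{-m}Z_w$ within a constant factor at every grid point, and choose the point with the smallest estimate. At this point, $\lambda^{-m}Z_w\le m^C\tau(m,w)$. Apply Proposition 6 with accuracy $\eta/(2m^C)$, and return $\lambda^{-m}T$.

(b) Use $\mathcal I=[1/|\mathcal X|,1]$. At $\lambda=e^{-\kappa}$, Proposition 1(i) and (4) give $Z_w\le Cm$ for all $w\le dm$, and also $\lambda^m\tau_m\ge1$. Therefore
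$$\lambda^{-m}\sum_{w\le dm}Z_w\le Cm^2\tau_m.$$
As in (a), find a grid point at which this inequality holds with a larger constant. Estimate every $\tau(m,w)$ by Proposition 6 with accuracy $c\eta/m^2$, and add the estimates. The term $\tau(m,0)=\pi_0^m$ is explicit.

(c) Let $\mu=\overline M_{\rm LO}(m,\varepsilon)$. The minimum over $\Lambda$ of $\sum_{w\in\Lambda}(\tau(m,w)-\mu p(m,w))$ equals $-\mu\varepsilon$. So an optimal set in (2) is
$$\Lambda=\{w:\tau(m,w)<\mu\,p(m,w)\}.\tag{16}$$

We claim that its denominator $D$ is at least $m^{-C}$ for large $m$. This is clear if $\Lambda$ has probability at least $(1+\varepsilon)/2$.

Otherwise, both $\Lambda$ and its complement have probability bounded away from zero. Both therefore contain lengths within $O(\sqrt m)$ of the mean output length. By the local central limit theorem, there are adjacent lengths $w\in\Lambda$ and $w'\notin\Lambda$ with $p(m,w')=\Omega(m^{-1/2})$. Then (15) and (16) give
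$$D\ge\frac{\tau(m,w)}\mu\ge\frac{\tau(m,w')}{Cm^2\mu}\ge\frac{p(m,w')}{Cm^2},$$
which proves the claim.

Choose $\alpha$ so that the mean of $\pi$ lies strictly between $d_0+\alpha$ and $d-\alpha$. The lengths outside the range of (a) have total probability at most $2e^{-cm}$. Excluding them increases the minimum in (2) by a factor of at most $1+m^Ce^{-cm}$.

If $m^Ce^{-cm}>\eta/4$, then exhaustive search, which takes time $2^{O(m)}$, is already polynomial in $m$ and $1/\eta$. Otherwise, estimate all the remaining $\tau(m,w)$ by (a), with relative error $\eta/4$, and compute the $p(m,w)$ exactly.

The argument for (16) also applies to the estimates. Their best set is therefore found by sorting the lengths by the estimated ratio $\tau(m,w)/p(m,w)$ and testing the initial segments. ∎

### C. Two Consequences

By (4), the number $m^{-1}\ln\tau_m$ is within $m^{-1}\ln(dm+1)$ of $\kappa$. Taking $m=O(\eta^{-1}\log\eta^{-1})$ in Theorem 1(b) proves the following.

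**Corollary 1.** *The maximal leakage rate $\kappa$ of a fixed admissible channel can be computed with additive error $\eta$ in randomized time polynomial in $1/\eta$.*

At high rates, the same algorithm evaluates the optimal codes for the deletion channel. Let $P^*(m,M)$ be the largest average success probability of a code with $M$ words of length $m$.

**Corollary 2.** *For the binary deletion channel with fixed rational $\delta\in(0,1)$, there are $R_0<1$ and $c>0$ such that, uniformly for $2^{R_0m}\le M\le2^m$,*
$$P^*(m,M)=\big(1-O(e^{-cm})\big)\,\tau_m/M.$$
*In this range, $P^*(m,M)$ can thus be computed to any inverse-polynomial relative error in randomized polynomial time.*

*Proof.* There are fewer than $2^{R_0m}$ outputs shorter than $\lfloor R_0m\rfloor$. A code can contain a most likely input for each of them. Hence
$$\sum_{w<\lfloor R_0m\rfloor}\tau(m,w)\le M\,P^*(m,M)\le\tau_m.$$

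Extending a longest run of each output gives
$$\tau(n,n-1)\ge2^{n-1}L_{n-1}\,\delta(1-\delta)^{n-1},$$
where $L_{n-1}$ is the mean length of the longest run in a uniform word of length $n-1$. Since $L_n\to\infty$, the first inequality in (4) yields $e^\kappa>2(1-\delta)$.

On the other hand, $\tau(m,w)\le2^wp(m,w)$, and the $m$-th root of this bound tends to $2(1-\delta)$ as $w/m\to1$. For $R_0$ close enough to $1$, the omitted layers therefore sum to $O(e^{-cm})\tau_m$. ∎

### D. A Discussion on the Scope of the Result

The constants $j$, $b$ and $r$ of Proposition 3 determine the degree of the running time, and they are large. We make no claim that the algorithm is practical at a few hundred bits. Its output is an upper bound with arbitrarily high confidence, rather than a deterministic certificate.

Algorithm 1 may be slow on individual words. Theorem 1 therefore does not settle the worst-case estimation problem of [10], [11].

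Finally, evaluating a bound does not make it tight. For $\delta=0.2$, the tables of [2] give $\log_2\tau_{23}/23\approx0.73414$, so (4) implies $\kappa/\ln2>0.53$. This exceeds the upper bound $0.491$ on the capacity quoted there. At this deletion probability, the max-oriented bound keeps a gap to capacity even after all side information is removed.

## VII. Conclusions

For every fixed admissible channel and rational target error probability in $(0,1)$, the max-oriented and layer-oriented converse bounds can be approximated in randomized polynomial time, without side information. The same holds for the sums of maximal embedding numbers of [2] whenever the ratio of the lengths stays away from its extreme values. The reason is that, on the outputs that carry the sum, only polynomially many input prefixes need to be distinguished. Finding a deterministic algorithm, or one with a small exponent, remains open.
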